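\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{When Does Steering Pay? The Minimax Delay of\\ Bandit Changepoint Detection with Aggregating Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steerable sensor monitors $N$ locations and returns, in each round, one noisy normalized sum over a set of its choice. At an unknown time the mean rises at $K$ unknown locations. This is the motivating example of bandit quickest changepoint detection. Existing optimality results for it fix $N$ and $K$, and compare against an oracle that knows the affected set. We determine its minimax delay, including the leading constant, when $K$, $N/K$ and the logarithmic false alarm level $L$ grow at arbitrary relative rates. The oracle's delay is attainable only when $L\gg NK$. When $L\le K+K^3/N$, no adaptive scheme improves to first order on a fixed beam covering every location. The lower bounds extend to arbitrary adaptive linear measurements. For such measurements we also find the exact constant when a weak change affects a fixed fraction of the locations. A simple detector that alternates between searching and staring attains these bounds.
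\end{abstract}

\section{Introduction}

We study the limits of bandit quickest change detection (BQCD), the framework of Gopalan, Lakshminarayanan and Saligrama \cite{GLS}. A learner chooses a sensing action in each round, sees only the outcome of that action, and must announce a change soon after it occurs while rarely raising a false alarm. For a fixed instance and a vanishing false alarm rate, \cite{GLS} show that the learner can come within a constant factor of an oracle that always plays the most informative action. The cost of learning that action enters their upper bound as an additive term, and has no counterpart in their lower bound.

{\it Example Scenario.} The running example of \cite{GLS} is a surveillance sensor whose beam can be widened or narrowed. A wide beam always covers the affected locations, but dilutes their signal. A beam matched to the affected set is far more informative, but the set must first be found. The sensor could also find part of the set and stare at that part, or use beams that search and gather evidence at once. We determine what the best of all such strategies achieves. Our contributions are as follows.

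\noindent{\bf Information-theoretic Lower Bounds.} We show that every detector pays a search cost for the affected locations it finds, plus the time needed to confirm the change using what it has found. The two costs add: to first order, no measurement serves both purposes. The bound can exceed the oracle bound by a factor $N/K$. The main tool is an inequality about identifying a decoy location planted among the affected ones. A second argument covers dense changes, where the oracle bound is replaced by a different closed formula.

\noindent{\bf Search-and-Stare Detector.} We give a detector that matches the leading constants of these bounds under Lorden's worst-case criterion.

\noindent{\bf Limits to Improvement.} We locate the false alarm level at which adaptivity starts to help. We also find the exact tradeoff between the two terms in guarantees like that of \cite{GLS}: being within a factor $\lambda$ of the oracle forces an additive term of $\frac{2N}{\theta^2}\log\frac{\lambda}{\lambda-1}$, where $\theta$ is the size of the shift.

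\section{Related Work}

Classical change detection goes back to Page \cite{Page} and Lorden \cite{Lorden}. For BQCD, Veeravalli, Fellouris and Moustakides \cite{VFM} removed the constant-factor gap in \cite{GLS}. Related optimality results are known for sampling one stream at a time \cite{XMM,HGBV,DZ} and for sparse shifts in functional data \cite{FAST}. All of these use the oracle as their benchmark. We work in the regimes where that benchmark is out of reach. Change detection from non-adaptive linear sketches is studied in \cite{CTWX}.

The closest work on our measurement model has no changepoint. Arias-Castro \cite{AC} showed that, at constant error probability, summing all coordinates is order-optimal for detecting a nonnegative vector. Our results show how small the error probability can be before this conclusion fails. Limits on adaptive support recovery appear in \cite{ACD,Castro,CT}, and near-optimal procedures in \cite{MN,CT}. The lower bounds of \cite{Castro,CT} compare supports that differ in one location, and our decoy inequality develops that idea. It charges only for centered measurement energy spent outside the support, and this is what lets us add the search and confirmation costs.

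We use Lai's change of measure and his choice of an unfavourable changepoint \cite{Lai}. The entropy calculation for dense changes follows the proof of Mrs.\ Gerber's lemma \cite{WZ}. Searching by sequential tests that abandon a candidate early is classical \cite{PR,LPXG}, and testing groups before their members is used in \cite{MN,CT}.

\section{Problem Setup}

{\bf General Setup.} An unknown set $S\subseteq[N]$ of $K$ locations changes at an unknown round $\nu\ge1$. In round $t$ the learner picks a unit vector $a_t\in\mathbb R^N$, using its past observations and internal randomness, and observes
\[
X_t=\theta\,\ip{a_t}{\one_S}\,\one\{t\ge\nu\}+Z_t,\qquad Z_t\ \text{i.i.d. }\mathcal N(0,1).
\]
It raises an alarm after $\tau$ observations. The values of $K$ and $\theta>0$ are known. We consider two action sets.
\begin{itemize}
\item \emph{Beams:} $a_t=\one_A/\sqrt{|A|}$ for a nonempty $A\subseteq[N]$. This is the illustrative example of \cite[Section 3]{GLS}, with all beams and all $K$-subsets allowed.
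\item \emph{Linear measurements:} $a_t$ is any unit vector.
\end{itemize}

\noindent{\bf Notation.} Write $x=\one_S$, $\rho=K/N$ and $I=\theta^2/2$. Action $a$ has Kullback--Leibler divergence $I\ip{a}{x}^2$. This equals $IK$ for the oracle and $IK^2/N$ for the \emph{wide beam} $A=[N]$. The laws with and without a change are $\Prob^{(\nu,S)}$ and $\Prob^{(\infty)}$, and $\mathcal F_t$ is the history of the first $t$ rounds. Logarithms are natural.

\noindent{\bf Objective Specification.} Lorden's delay and its minimax value are
\[
\mathcal D(\tau)=\max_{S}\,\sup_{\nu}\,\esssup\ \E^{(\nu,S)}\big[(\tau-\nu+1)^+\,\big|\,\mathcal F_{\nu-1}\big],
\qquad
\mathcal D^*=\inf\{\mathcal D(\tau):\E^{(\infty)}\tau\ge\gamma\}.
\]
We parametrize the false alarm level by $L$, where
\[
\gamma=e^L/\kappa,\qquad \kappa=\min\{1,IK^2/N\}.
\]
Theorems \ref{thm:sparse}--\ref{thm:upper} also cover constraints of the form $\Prob^{(\infty)}(\tau\le m)\le\alpha$, as used in \cite{GLS}.

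\noindent{\bf Statement of Our Results.} For integers $0\le j\le K$, define a search cost and an information rate by
\[
c(j)=N\sum_{i=0}^{j-1}\frac1{K-i},\qquad
r(j)=\begin{cases}\max\{j,\,K^2/N\}&\text{for beams},\\ j+K^2/N&\text{for linear measurements}.\end{cases}
\]
Sparse changes are governed by
\[
\Phi=\Phi(L)=\min_{0\le j\le K}\Big\{c(j)+\frac{L}{r(j)}\Big\}.
\]
With $\varphi(\beta)=\beta\log\frac{1+\beta}{1-\beta}$ and $g(\beta)=\rho-\frac{1-\beta^2}{4}$, dense changes are governed by
\[
\Psi(\rho,y)=\min_{|1-2\rho|\le\beta<1}\Big\{\varphi(\beta)-\varphi(1-2\rho)+\frac{y}{g(\beta)}\Big\}.
\]

\begin{theorem}\label{thm:main}
\emph{(a) Sparse regime.} Let $N/K\to\infty$ and $L\to\infty$ at any rates, with $\theta$ bounded above. For either action set,
\[
\Big(\frac{K+1}{K+2}-o(1)\Big)\frac{\Phi}{I}\ \le\ \mathcal D^*\ \le\ (1+o(1))\frac{\Phi}{I}+4 .
\]
\emph{(b) Dense regime.} Let $N\to\infty$, $\rho\to\rho_*\in(0,1)$, $L/N^2\to y\in(0,\infty)$ and $\theta\to0$. For linear measurements,
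\[
\mathcal D^*=(1+o(1))\,N\,\Psi(\rho_*,y)/I .
\]
\end{theorem}

The constants in (a) agree whenever $K\to\infty$. Table \ref{tab} evaluates $\Phi$ in that case, using $c(j)\sim Nj/K$ for $j\ll K$ and $c(j)\sim N\log\frac1{1-u}$ for $j\sim uK$ with $0<u<1$.

\begin{table}[h]
\centering
\begin{tabular}{lll}\toprule
False alarm level & $\Phi$ to first order & Optimal strategy\\\midrule
$L\le K+K^3/N$ & $NL/K^2$ & never steer\\
$K\le L\ll N/K$ & $N/K$ & find one location\\
$N/K+K^3/N\ll L\ll NK$ & $2\sqrt{NL/K}$ & find $\sqrt{KL/N}$ locations\\
$L\sim yNK$ & $N\min_{0<u<1}\{\log\frac1{1-u}+\frac yu\}$ & find a fraction $u$ of $S$\\
$L\gg NK$ & $L/K$ (the oracle) & find nearly all of $S$\\\bottomrule
\end{tabular}
\caption{The sparse regime, for both action sets. The second row occurs only if $K\ll\sqrt N$.}\label{tab}
\end{table}

\section{Fundamental lower bounds for aggregating sensors}

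Both bounds in this section hold for every $\theta>0$.

\begin{theorem}\label{thm:sparse}
For each $\varepsilon>0$ there is a constant $C$ with the following property. Let $N/K\ge C$, $L\ge C$ and $m\ge C\Phi/I$. For either action set, any detector with $\Prob^{(\infty)}(\tau\le m)\le e^{-L}$ satisfies
\[
\max_S\E^{(1,S)}\tau\ \ge\ (1-\varepsilon)\,\frac{K+1}{K+2}\,\frac{\Phi}{I}.
\]
\end{theorem}

\begin{theorem}\label{thm:dense}
Let $N\to\infty$, $\rho\to\rho_*\in(0,1)$, $L/N^2\to y\in(0,\infty)$ and $Im/N\to\infty$. For either action set, any detectors with $\Prob^{(\infty)}(\tau\le m)\le e^{-L}$ satisfy
\[
\max_S\E^{(1,S)}\tau\ \ge\ (1-o(1))\,N\,\Psi(\rho_*,y)/I .
\]
\end{theorem}

\noindent{\bf Comparison with Earlier Bounds.} In units of $1/I$, the oracle bound of \cite{GLS,VFM} has order $L/K$, and the testing bound of \cite{AC} has order $N/K^2$. At $K=L=\sqrt N$ both are of constant order, while $\Phi=\sqrt N$.

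\noindent{\bf Proof Sketch.} Remove from each action its component along $\one$. Call the remaining energy outside $S$ \emph{search energy}, and call a location \emph{found} if it has received a large constant amount of the remaining energy. Now add a random decoy to $S$ and ask an observer, who sees the enlarged set and the data, to name the decoy. If the detector has found $J$ members of $S$, the observer has only $K+1-J$ candidates left. This is possible only if the search energy is about $N\log\frac{K+1}{K+1-J}$ or more.

A second guessing rule shows that unfound locations contribute negligible evidence, except through the direction $\one$. Evidence therefore accrues at rate at most $r(J)$, and only from energy that is not search energy. A false alarm probability of $e^{-L}$ requires about $L$ units of evidence.

For dense changes we replace the decoy by a noisy copy of $x$. The role of the direction $\one$ is then played by all directions that the detector has measured heavily. Appendices \ref{app:sparse} and \ref{app:dense} give complete proofs.

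\section{Search-and-Stare Algorithm}

Algorithm \ref{alg} keeps a nonnegative \emph{template} $p\in\mathbb R^N$ and measures along it in blocks. Whenever a block yields less evidence than a good template should, it calls a subroutine to improve the template.

\begin{algorithm}[h]
\caption{Search-and-Stare}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} target rate $r$, block length $B$, threshold $b$, tolerance $\eta$, subroutine \textsc{Update}
\STATE {\bf Init:} $W\leftarrow0$, $\Delta\leftarrow BIr$
\LOOP
\STATE Play $p/\|p\|$ for $B$ rounds, and let $Y$ be the sum of $\theta\sqrt r\,X_t-Ir$ over them
\STATE $W\leftarrow\max\{W,0\}+Y$; if $W\ge b$, raise the alarm and stop
\STATE If $Y<(1-2\eta)\Delta$, call \textsc{Update} once \hfill\COMMENT{such a block is \emph{low}; the others are \emph{high}}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\noindent{\bf Wide version.} Take $p=\one$, $r=K^2/N$, $B=\lceil1/(Ir)\rceil$ and $b=L$. \textsc{Update} does nothing.

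\noindent{\bf Sparse version.} Put $\eta=\rho^{1/8}$, $h=\log(1/\rho)$, $w=\lceil\eta^{-4}\rceil$ and $\mu=\theta/\sqrt w$. Let $j$ minimize $c(j)+L/r(j)$ over $0\le j\le(1-\eta)(K+1)$. If $j=0$, use the wide version. Otherwise take
\[
r=r(j),\qquad B=\lceil\eta^3\Phi/(Ij)\rceil,\qquad b=L+h .
\]
\textsc{Update} repeats the following \emph{trial} until a location is reported.
\begin{enumerate}
\item Draw a uniformly random set $G\subseteq[N]$ of size $w$. Play the beam $G$ until the running sum of $\mu X_t-\mu^2/2$ leaves $(-\eta,h)$.
\item If it leaves upward, observe each member of $G$ alone for $\lceil4h/I\rceil$ rounds. If exactly one member has sample mean at least $\theta/2$, report that member.
\end{enumerate}
Let $\Lambda$ hold the $j$ distinct locations reported most recently, starting from an arbitrary list. The template is $\one_\Lambda$ for beams and $\one_\Lambda+\rho\one_{\Lambda^c}$ for linear measurements.

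\noindent{\bf Dense version.} Let $\beta$ attain $\Psi(\rho_*,y)$. If $\beta=|1-2\rho_*|$, use the wide version. Otherwise take $r=Ng(\beta)$, $B=\lceil1/(I\sqrt N)\rceil$ and $b=L$, let $\eta\to0$ sufficiently slowly, and start from $p=\one$. \textsc{Update} moves to the next location $i$ in cyclic order. It observes $i$ alone until $\log\frac{\rho}{1-\rho}$ plus the running sum of $\theta X_t-I$ reaches $\log\frac{1+\beta}{1-\beta}$ in absolute value. It then sets $p_i=(1\pm\beta)/2$ according to the sign.

\subsection{Theoretical guarantees for Search-and-Stare}

\begin{theorem}\label{thm:upper}
In each regime of Theorem \ref{thm:main}, the corresponding version of Algorithm \ref{alg} eventually satisfies the following.
\begin{enumerate}
\item (False alarms) $\E^{(\infty)}\tau\ge\gamma$, and $\Prob^{(\infty)}(\tau\le m)\le m/\gamma$ for all $m$.
\item (Detection delay) $\mathcal D(\tau)\le(1+o(1))\Phi/I+4$ in the sparse regime, and $\mathcal D(\tau)\le(1+o(1))N\Psi(\rho_*,y)/I$ in the dense regime.
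\end{enumerate}
\end{theorem}

Taking $\gamma=m/\alpha$ meets the $(m,\alpha)$ constraint of \cite{GLS}. If $m$ is as large as Theorems \ref{thm:sparse} and \ref{thm:dense} require and $\log(\kappa m)=o(\log\frac1\alpha)$, the same formulas therefore hold under that constraint, with $L=\log\frac1\alpha$.

\noindent{\bf Benefits of Adaptivity.} For linear measurements, $j=0$ attains $\Phi$ exactly when $L\le\frac{c(j)}{j}\frac{K^2}{N}(j+\frac{K^2}{N})$ for all $j\ge1$. The right side increases with $j$, so the condition is
\[
L\le K+K^3/N .
\]
In this range, as $K\to\infty$ in the sparse regime, the fixed wide beam is first-order optimal among all adaptive schemes. This includes every $\gamma$ polynomial in $N$ once $K\gg\log N$. For beams, the same calculation gives a threshold asymptotic to $K$ if $K\ll\sqrt N$, and to $4K^3/N$ if $K\gg\sqrt N$.

\noindent{\bf How Close to the Oracle?} The guarantee of \cite{GLS} is a multiple of the oracle delay plus an additive term. Fix $\lambda>1$, let $K\to\infty$ in the sparse regime, and suppose that $\mathcal D^*\le(\lambda L/K+\Gamma)/I$ for all $L$. At $L=NK/(\lambda(\lambda-1))$, the minimizer in the fourth row of Table \ref{tab} is $u=1/\lambda$. Hence
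\[
\Gamma\ \ge\ (1-o(1))\,N\log\frac{\lambda}{\lambda-1}.
\]
This tradeoff is attained to first order, since $\Phi\le c(\lceil K/\lambda\rceil)+\lambda L/K$ for every $L$.

\noindent{\bf Sketch of the Proof of Theorem \ref{thm:upper}.} A trial lasts about $\eta w/I$ rounds and reports each affected location with probability about $\eta w/N$. Grouping makes the steps of the test small, so overshoot costs nothing to first order. Collecting $j$ distinct locations is then a coupon collector's problem with mean duration $c(j)/I$. Staring takes a further $L/(Ir)$ rounds. A poor template left over from before the change is exposed by low blocks and replaced. Appendix \ref{app:upper} gives the details.

\appendix
\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

{\bf Preliminaries.} Let $\nu=1$ and let $S$ be uniform among the $K$-subsets. Write $\Prob$ and $\E$ for the joint law. Put $\sigma=\min\{\tau,m\}$, and let $\Hist$ consist of the learner's internal randomness and $X_1,\dots,X_\sigma$. Let $P_S$ be the law of $\Hist$ given $S$. The scaled time and the evidence are
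\[
s=I\sigma,\qquad V=I\sum_{t\le\sigma}\ip{a_t}{x}^2 .
\]
Fix $\eta\in(0,1/10)$.

\begin{lemma}\label{lem:evidence}
If $\Prob^{(\infty)}(\tau\le m)\le e^{-L}$, then $\Prob(V\le(1-\eta)L)\le\E\tau/m+2e^{-\eta^2L/16}$.
\end{lemma}
\begin{proof}
Fix $S$. The log-likelihood ratio of $\Hist$ against $\Prob^{(\infty)}$ is $V+M$, where $M=\theta\sum_{t\le\sigma}\ip{a_t}{x}Z_t$. Changing measure gives
\[
P_S\big(\tau\le m,\ V+M\le(1-\eta/2)L\big)\le e^{-\eta L/2}.
\]
Since $\exp(\eta M/4-\eta^2V/16)$ has mean one, $P_S(M\ge\eta L/2,\ V\le L)\le e^{-\eta^2L/16}$. These two events cover $\{\tau\le m,\ V\le(1-\eta)L\}$. Finally, $\Prob(\tau>m)\le\E\tau/m$.
\end{proof}

Let $\bar a_t$ be the average entry of $a_t$, and put $v_t=a_t-\bar a_t\one$. The energy at location $i$ is $e_i=I\sum_{t\le\sigma}v_{t,i}^2$, so that $\sum_ie_i\le s$. Define
\[
R=\frac2\eta\log\frac1\eta,\qquad F=\{i:e_i\ge R\},\qquad J=|F\cap S| .
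\]
The set $F$ is determined by $\Hist$, and $|F|\le s/R$.

\medskip\noindent{\bf Step 1: The decoy inequality.}

\begin{lemma}\label{lem:decoy}
For each set $T$ of size $K+1$, let $q(\cdot\mid T,\Hist)$ be a probability distribution on $T$, bounded away from zero. Then
\[
\E\sum_{i\notin S}\log\big((K+1)\,q(i\mid S\cup\{i\},\Hist)\big)\ \le\ \E\sum_{i\notin S}e_i .
\]
\end{lemma}
\begin{proof}
Let $P'_T$ be the law of $\Hist$ when the learner is fed unit-variance Gaussian observations of mean $\theta(\ip{a_t}{\one_T}-\bar a_t)$. If $T=S\cup\{i\}$, this mean exceeds the mean under $P_S$ by $\theta v_{t,i}$. Thus $D(P_S\|P'_T)=\E[e_i\mid S]$.

Consider two laws for $(T,i,\Hist)$. Under the first, $S$ is uniform, $i$ is uniform outside $S$, $T=S\cup\{i\}$ and $\Hist\sim P_S$. Equivalently, $T$ is uniform, $i$ is uniform in $T$ and $\Hist\sim P_{T\setminus\{i\}}$. Under the second, $T$ is uniform, $\Hist\sim P'_T$ and $i\sim q(\cdot\mid T,\Hist)$. The divergence of the first law from the second is
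\[
\E e_i-\E\log\big((K+1)\,q(i\mid T,\Hist)\big),
\]
with expectations under the first law. It is nonnegative. Multiply by $N-K$.
\end{proof}

\noindent{\bf Step 2: The cost of the found locations.} Put $\psi(j)=-\log\big(1-(1-\eta^2)\frac{j}{K+1}\big)$.

\begin{lemma}\label{lem:search}
$(N-K)\,\E\psi(J)\le\E\sum_{i\notin S}e_i+\eta\,\E s$.
\end{lemma}
\begin{proof}
Take $q(i\mid T,\Hist)$ proportional to $\omega_i$, where $\omega_i=\eta^2$ on $F$ and $\omega_i=1$ elsewhere. The total weight of $S\cup\{i\}$ is at most $K+1-(1-\eta^2)J$. The $i$-th summand on the left of Lemma \ref{lem:decoy} is therefore at least $\psi(J)+\log\omega_i$. Also $-\sum_i\log\omega_i=2|F|\log(1/\eta)\le\eta s$.
\end{proof}

\noindent{\bf Step 3: The other locations contribute little.} Let $z_i=\sqrt I\,(v_{t,i})_{t\le\sigma}\in\mathbb R^\sigma$. Then $\|z_i\|^2=e_i$ and $\sum_iz_i=0$. Put $y_i=z_i/\sqrt R$ for $i\notin F$ and $y_i=0$ for $i\in F$, so that $\|y_i\|\le1$. For a set $T$, put $y_T=\sum_{i\in T}y_i$.

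\begin{lemma}\label{lem:hidden}
If $\rho\le1/2$, then $\E\|y_S\|\le2+16\rho\,\E s$.
\end{lemma}
\begin{proof}
Let $\xi_T$ be the projection of $y_T$ onto the unit ball. Take $q(i\mid T,\Hist)$ proportional to $1-\frac12\ip{\xi_T}{y_i}$. These weights sum over $T$ to $K+1-\frac12\ip{\xi_T}{y_T}$. Since $-u-u^2\le\log(1-u)\le-u$ for $|u|\le1/2$,
\[
\log\big((K+1)q(i\mid T,\Hist)\big)\ \ge\ -\tfrac12\ip{\xi_T}{y_i}-\tfrac14\|y_i\|^2+\frac{\ip{\xi_T}{y_T}}{2(K+1)} .
\]
Let $T=S\cup\{i\}$. Then $\ip{\xi_T}{y_T}\ge\|y_T\|-1\ge\|y_S\|-2$. The projection is 1-Lipschitz, so $\ip{\xi_T}{y_i}\le\ip{\xi_S}{y_i}+\|y_i\|^2$. Using $\ip{\xi_S}{y_S}\ge0$ and $\sum_iz_i=0$,
\[
\sum_{i\notin S}\ip{\xi_S}{y_i}\ \le\ \|y_{[N]}\|\ =\ \frac{\|\sum_{i\in F}z_i\|}{\sqrt R}\ \le\ \sum_{i\in F}\frac{e_i}{R}.
\]
Also $\sum_i\|y_i\|^2=\sum_{i\notin F}e_i/R$ and $R\ge1$. Summing over $i\notin S$ and applying Lemma \ref{lem:decoy} gives
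\[
\frac{N-K}{2(K+1)}\big(\E\|y_S\|-2\big)-\E s\ \le\ \E s .
\]
The claim follows from $(K+1)/(N-K)\le4\rho$.
\end{proof}

\noindent{\bf Step 4: Three facts about $\Phi$.} Let $c_0(j)=N\log\frac{K+1}{K+1-j}$ and $\Phi_0=\min_j\{c_0(j)+L/r(j)\}$.

\begin{lemma}\label{lem:phi}
\emph{(i)} For any nondecreasing $f\ge0$, restricting to $j\le(1-\eta)(K+1)$ raises $\min_j\{f(j)+L/r(j)\}$ by a factor of at most $1/(1-2\eta)$.

\emph{(ii)} $\Phi_0\ge\frac{K+1}{K+2}\Phi$.

\emph{(iii)} $\min\{K,\rho\Phi\}\le2+3\sqrt{\rho L}$.
\end{lemma}
\begin{proof}
(i) If $(1-\eta)(K+1)<j\le K$, then $\eta(K+1)>1$. Hence $j'=\lfloor(1-\eta)(K+1)\rfloor\ge(1-2\eta)j$. Moreover $r(j')\ge(j'/j)\,r(j)$.

(ii) Let $j$ attain $\Phi_0$. The case $j=0$ is immediate. Otherwise put $k=K-j+1$ and $d=c_0(j)-c_0(j-1)=N\log(1+1/k)$. If $j\ge2$, optimality gives
\[
d\le\frac{L}{r(j-1)}-\frac{L}{r(j)}\le\frac{L}{(j-1)\,r(j)} .
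\]
Together with $c_0(j)\ge d$, this gives $\Phi_0\ge jd$, which also holds for $j=1$. The inequality $\log(1+1/i)\ge2/(2i+1)$ yields $d\ge2N/(3k)$ and
\[
c(j)-c_0(j)\le\frac{2N}3\sum_{i=k}^K\frac1{i(i+1)}=\frac{2Nj}{3k(K+1)}\le\frac{\Phi_0}{K+1}.
\]

(iii) Put $u=\sqrt{\rho L}$. If $u\ge K/2$ we are done. Otherwise $j=\lceil u\rceil$ has $K-j+1\ge K/2$, so $\rho\Phi\le2j+u^2/j\le2+3u$.
\end{proof}

\noindent{\bf Step 5: Putting the bounds together.} We may assume $I\,\E\tau\le\Phi$. Since $\|y_S\|\le K$, Lemmas \ref{lem:hidden} and \ref{lem:phi}(iii) give $\E\|y_S\|\le34+48\sqrt{\rho L}$. Define
\[
\mathcal G=\big\{V>(1-\eta)L,\ \ \sqrt R\,\|y_S\|\le\eta\sqrt L\big\}.
\]
Take $C$ large in terms of $\eta$. Then $\rho\le\eta$, and Lemma \ref{lem:evidence} and Markov's inequality give $\Prob(\mathcal G)\ge1-3\eta$.

Let
\[
u_t=N\bar a_t^2+\sum_{i\in S}v_{t,i}^2=1-\sum_{i\notin S}v_{t,i}^2,\qquad U=I\sum_{t\le\sigma}u_t=s-\sum_{i\notin S}e_i .
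\]
Write $\ip{a_t}{x}=K\bar a_t+f_t+\sum_{i\in S\setminus F}v_{t,i}$, where $f_t=\sum_{i\in S\cap F}v_{t,i}$. We claim that
\begin{equation}\label{eq:rate}
(K\bar a_t+f_t)^2\le r(J)\,(u_t+2\rho).
\end{equation}
We have $(K\bar a_t)^2=\frac{K^2}{N}\cdot N\bar a_t^2$ and $f_t^2\le J\sum_{i\in S}v_{t,i}^2$. For linear measurements, \eqref{eq:rate} follows by Cauchy--Schwarz. For a beam $A$, the two squares sum to at most $r(J)u_t$. The cross term is at most $2\rho J$, because $K\bar a_t=\rho\sqrt{|A|}$ and $f_t\le J/\sqrt{|A|}$.

By \eqref{eq:rate} and the triangle inequality in $\mathbb R^\sigma$,
\[
\sqrt V\le\sqrt{r(J)(U+2\rho s)}+\sqrt R\,\|y_S\| .
\]
On $\mathcal G$ this forces $U+2\rho s\ge(1-4\eta)L/r(J)$. Lemma \ref{lem:search} now gives
\[
(1+3\eta)\,\E s\ \ge\ \E\big[(N-K)\psi(J)+U+2\rho s\big]\ \ge\ (1-3\eta)(1-4\eta)\min_j\Big\{N\psi(j)+\frac{L}{r(j)}\Big\}.
\]
If $u=j/(K+1)\le1-\eta$, then
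\[
c_0(j)-N\psi(j)=N\log\Big(1+\frac{\eta^2u}{1-u}\Big)\le\eta Nu\le\eta\,c_0(j).
\]
By Lemma \ref{lem:phi}(i), the last minimum is therefore at least $(1-\eta)(1-2\eta)\Phi_0$. Apply Lemma \ref{lem:phi}(ii), use $I\,\E\tau\ge\E s$, and choose $\eta$ small in terms of $\varepsilon$. \qed

\section{Proof of Theorem \ref{thm:dense}}\label{app:dense}

We keep $\sigma,\Hist,s,V$ from Appendix \ref{app:sparse}, and may assume $I\,\E\tau=O(N)$. By Lemma \ref{lem:evidence}, $V\ge(1-o(1))L$ with probability $1-o(1)$. Fix $\delta\in(0,1/10)$ and define
\[
Q=I\sum_{t\le\sigma}a_ta_t^\top,\qquad \tilde Q=Q(\mathrm{Id}+2\delta^2Q)^{-1},\qquad U=\tr(Q-\tilde Q).
\]
Then $s=\tr\tilde Q+U$ and $V=x^\top Qx$. Obtain $\tilde x$ from $x$ by flipping each bit independently with probability $\delta$, independently of $\Hist$. We bound the conditional mutual information $\mathsf{MI}(x;\Hist\mid\tilde x)$ from both sides.

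\medskip\noindent{\bf Step 1: The upper bound.} Put $z=(\tilde x-\delta\one)/(1-2\delta)-x$. Given $(x,\Hist)$, its entries are independent and centered, with variance $\delta'=\delta(1-\delta)/(1-2\delta)^2$. Let $P'_{\tilde x}$ be the law of $\Hist$ when the signal vector $x$ is replaced by a draw from $\mathcal N(x+z,\delta^2\mathrm{Id})$. This law depends only on $\tilde x$. With $\xi=\theta\sum_{t\le\sigma}Z_ta_t$,
\[
\frac{dP'_{\tilde x}}{dP_S}=\int e^{\ip{u}{\xi}-u^\top Qu}\ \mathcal N(z,\delta^2\mathrm{Id})(du).
\]
Change the mean of the Gaussian to $z'=(\mathrm{Id}+2\delta^2Q)^{-1}z$ and apply Jensen's inequality:
\[
\log\frac{dP'_{\tilde x}}{dP_S}\ \ge\ \ip{z'}{\xi}-z'^\top Qz'-\delta^2s-\frac{\|z-z'\|^2}{2\delta^2}\ =\ \ip{z'}{\xi}-z^\top\tilde Qz-\delta^2s .
\]
The first term has conditional mean zero given $(x,\Hist)$. Hence
\begin{equation}\label{eq:miup}
\mathsf{MI}(x;\Hist\mid\tilde x)\ \le\ \E\log\frac{dP_S}{dP'_{\tilde x}}\ \le\ \delta'\,\E\tr\tilde Q+\delta^2\,\E s .
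\end{equation}

\noindent{\bf Step 2: Bounding the evidence.} Choose measurably an orthonormal eigenbasis $u_1,\dots,u_N$ of $Q$, and let $k$ maximize $|\ip{u_k}{x}|$. The variable $\Omega=(k,\lfloor\ip{u_k}{x}\rfloor)$ has entropy $O(\log N)$. Put $p=\E[x\mid\Hist,\Omega]$. Then $|\ip{u_k}{x}|\le|\ip{u_k}{p}|+1\le\|p\|+1$. The matrix $Q-\tilde Q$ is positive semidefinite with the same eigenbasis, and $\|\tilde Q\|\le1/(2\delta^2)$. Therefore
\begin{equation}\label{eq:V}
V\le U(\|p\|+1)^2+K/(2\delta^2).
\end{equation}
Define $\beta\ge0$ by $\beta^2=\frac1N\sum_i(1-2p_i)^2$. Since $\sum_ip_i=K$, we have $|1-2\rho|\le\beta\le1$ and $\|p\|^2=Ng(\beta)\ge N\rho^2$.

\medskip\noindent{\bf Step 3: The lower bound.} Write $\mathsf H$ for entropy. The binary entropy has the expansion $H_2(u)=\log2-\sum_{n\ge1}\frac{(1-2u)^{2n}}{2n(2n-1)}$. Flipping a Bernoulli$(u)$ bit with probability $\delta$ therefore raises its entropy by $\delta\varphi_\delta(1-2u)$, where
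\[
\varphi_\delta(\beta)=\sum_{n\ge1}\frac{1-(1-2\delta)^{2n}}{2n(2n-1)\,\delta}\,\beta^{2n}.
\]
The entropy of the bit given its noisy copy is then $H_2(\delta)-\delta\varphi_\delta(1-2u)$. Subadditivity and $\mathsf H(x)\ge NH_2(\rho)-\log(N+1)$ give
\begin{align*}
\mathsf H(x\mid\tilde x)&=\mathsf H(x)+NH_2(\delta)-\mathsf H(\tilde x)\ \ge\ NH_2(\delta)-N\delta\varphi_\delta(1-2\rho)-\log(N+1),\\
\mathsf H(x\mid\tilde x,\Hist)&\le\mathsf H(\Omega)+\sum_i\mathsf H(x_i\mid\tilde x_i,\Hist,\Omega)\ =\ \mathsf H(\Omega)+NH_2(\delta)-\delta\,\E\sum_i\varphi_\delta(1-2p_i).
\end{align*}
Since $\varphi_\delta$ is a convex function of the square of its argument, subtraction yields
\begin{equation}\label{eq:milow}
\mathsf{MI}(x;\Hist\mid\tilde x)\ \ge\ N\delta\,\E\big[\varphi_\delta(\beta)-\varphi_\delta(1-2\rho)\big]-O(\log N).
\end{equation}

\noindent{\bf Step 4: Putting the bounds together.} Divide \eqref{eq:miup} and \eqref{eq:milow} by $\delta$ and add $\E U$:
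\[
(1+O(\delta))\,\E s\ \ge\ \E\big[N\varphi_\delta(\beta)-N\varphi_\delta(1-2\rho)+U\big]-O(\delta^{-1}\log N).
\]
The integrand is nonnegative. By \eqref{eq:V}, $U\ge(1-o(1))Ny/g(\beta)$ with probability $1-o(1)$. Hence, with $g$ evaluated at $\rho_*$,
\[
(1+O(\delta))\liminf\frac{\E s}{N}\ \ge\ \min_{|1-2\rho_*|\le\beta\le1}\Big\{\varphi_\delta(\beta)-\varphi_\delta(1-2\rho_*)+\frac{y}{g(\beta)}\Big\}.
\]
As $\delta\downarrow0$, the coefficients of $\varphi_\delta$ increase to $2/(2n-1)$, which are those of $\varphi$. The objectives thus form an increasing family of continuous functions on a compact interval, and their minima converge to $\Psi(\rho_*,y)$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Time to false alarm}

Without a change, the block statistics $Y_k$ are i.i.d.\ with $\E e^{Y_k}=1$. Let $R_0=0$ and $R_k=(1+R_{k-1})e^{Y_k}$. Then $R_k-k$ is a martingale, and $R_k\ge e^W$ after block $k$. By optional stopping and Doob's inequality, the number $n$ of blocks until the alarm satisfies $\E n\ge e^b$ and $\Prob(n\le k)\le ke^{-b}$.

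Since $\tau\ge Bn$, it suffices to check that $Be^b\ge e^L/\kappa$. In the wide and dense versions, eventually $B\ge1/\kappa$. In the sparse version, $e^b=e^LN/K$, and $B\ge\max\{1,1/I\}$ by \eqref{eq:sizes} below.

\subsection{Detection delay}

{\bf Preliminaries.} We use the standard Gaussian overshoot bound (see \cite{Wald}). If $\xi\sim\mathcal N(d,\varsigma^2)$ and $u\ge0$, then
\begin{equation}\label{eq:over}
\E[\xi-u\mid\xi>u]\le d^++\varsigma .
\end{equation}
If $d>0$, Wald's identity then shows that a random walk with these steps passes level $u$ in expected time at most $1+(u+\varsigma)/d$.

Condition on any history before $\nu$. Let $\nu'$ be the end of the block, trial or dense update in progress at $\nu$. A sparse call that continues after $\nu'$ has the law of a fresh call, and we count it as one.

In the wide version, the blocks after $\nu'$ have $Y\sim\mathcal N(\Delta,2\Delta)$ with $\Delta\ge1$. The delay is therefore at most
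\[
2B+B\,\frac{L+\sqrt{2\Delta}}{\Delta}\le\frac{(L+4)N}{IK^2}+4 .
\]
Together with Lemma \ref{lem:phi}(i), this settles the cases in which the wide version is used.

\medskip\noindent{\bf Step 1: The main loop.} Call $p$ \emph{good} if $\ip{p}{x}/\|p\|\ge(1-\eta/2)\sqrt r$. We group the calls after $\nu'$ into consecutive \emph{passes}, each ending at a stopping time of the calls. The calls do not use the observations made in blocks.

\begin{lemma}\label{lem:loop}
Let $\Delta\ge1$, $\bar n\ge1$ and $\eta\le1/4$. Suppose that, from any state, a complete pass has at most $\bar n$ calls in expectation, these calls last at most $\bar T$ rounds in expectation, and the final template is good with probability at least $1-\zeta$. If $\zeta\to0$ and $(b/\Delta+\bar n)e^{-\eta^2\Delta/4}\to0$, then the expected time from $\nu'$ to the alarm is at most
\[
(1+o(1))\bar T+\frac{b}{(1-2\eta)Ir}+O(\bar nB).
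\]
\end{lemma}
\begin{proof}
Let $n_H$, $n_L$ and $n_P$ count the high blocks, the low blocks and the passes begun between $\nu'$ and the alarm. We cap the number of blocks so that all expectations are finite. Monotone convergence removes the cap at the end. Every low block, except possibly the last, triggers a call. Hence $\E n_L\le\bar n\,\E n_P+1$.

Given the past, $Y$ is Gaussian with variance $2\Delta$ and mean
\[
\Delta\Big(\frac{2\ip{p}{x}}{\|p\|\sqrt r}-1\Big)\ge-\Delta .
\]
By \eqref{eq:over}, the conditional mean of its negative part $Y^-$ is at most $3\Delta$ times the conditional probability of a low block. Before the last block, the sum of the $Y$'s since $\nu'$ is below $b$. Thus $(n_H-1)(1-2\eta)\Delta\le b+\sum Y^-$, and
\begin{equation}\label{eq:blocks}
\E(n_H+n_L)\le\frac{b}{(1-2\eta)\Delta}+O(\bar n\,\E n_P+1).
\end{equation}
A block with a good template has mean at least $(1-\eta)\Delta$, so it is low with probability at most $e^{-\eta^2\Delta/4}$. Every pass but the last is followed by a low block that uses its final template. Therefore
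\[
\E n_P\le1+\zeta\,\E n_P+e^{-\eta^2\Delta/4}\,\E(n_H+n_L).
\]
With \eqref{eq:blocks}, this gives $\E n_P\le1+o(1)$. The expected time is at most $\bar T\,\E n_P+B\,\E(n_H+n_L)$.
\end{proof}

\noindent{\bf Step 2: The sparse version.} Here $j\ge1$, and constants may depend on the bound on $\theta$. We have $w\rho=O(\eta^4)$ and $\mu=O(\eta^2)$. By Lemma \ref{lem:phi}(i) and $K-j+1\ge\eta K$,
\begin{equation}\label{eq:sizes}
c(j)+\frac Lr\le\frac{\Phi}{1-2\eta},\qquad j\le\rho\,c(j)\le\frac j\eta,\qquad \frac{1}{2\eta^5}\le\frac{\eta^3\Phi}{j}\le IB\le\frac{2\eta^3\Phi}{j}.
\end{equation}

\emph{One trial.} After the change, trials are i.i.d. The set $G$ meets $S$ with probability at most $w\rho$.
\begin{itemize}
\item If $G$ misses $S$, the walk has drift $-I/w$. It lasts at most $1+(\eta+\mu)w/I$ rounds in expectation, and exits upward with probability at most $e^{-h}=\rho$.
\item If $G$ meets $S$, the drift is at least $I/w$, and the walk lasts $O(hw/I)$ rounds in expectation.
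\end{itemize}
An upward exit thus has probability at most $2w\rho$, and the individual tests that follow it take $O(hw/I)$ rounds. So a trial lasts at most $(1+O(\eta))\eta w/I$ rounds in expectation. By the same estimates, a trial in progress at $\nu$ ends within $O(hw/I)$ expected rounds. Both this and $B$ are $o(\Phi/I)$.

Each individual test errs with probability at most $e^{-h}=\rho$. A trial therefore reports a location outside $S$ with probability at most $2w^2\rho^2$. If $G\cap S=\{i\}$, the walk is a log-likelihood ratio under its alternative, and exits downward with probability at most $e^{-\eta}$. Each $i\in S$ is therefore reported with probability at least
\[
\pi=\frac wN(1-w\rho)^2(1-e^{-\eta})=(1-O(\eta))\frac{\eta w}{N}.
\]

\emph{One pass.} End a pass when $j$ distinct locations have been reported in it. These locations then form $\Lambda$. The expected number of trials is at most
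\[
\sum_{i=0}^{j-1}\frac1{(K-i)\pi}=(1+O(\eta))\frac{c(j)}{\eta w}.
\]
By Wald's identity and \eqref{eq:sizes}, we may take $\bar T=(1+O(\eta))c(j)/I$ and $\bar n=O(j/\eta^2)$. Likewise, $f=|\Lambda\setminus S|$ has mean $O(\eta^2j)$.

For beams, the optimality of $j\ge1$ forces $r(j)>r(0)$, so $r=j$. For either action set we then have $\|p\|^2\le r$ and $\ip{p}{x}\ge r-f-\rho j$. The template is good whenever $f+\rho j\le\eta j/2$, so Markov's inequality gives $\zeta=O(\eta)$.

By \eqref{eq:sizes}, $\Delta\ge j/(2\eta^5)$, $b/\Delta=O(j/\eta^3)$ and $\bar nB=O(\eta\Phi/I)$. Lemma \ref{lem:loop} applies. Since $h=o(\Phi)$, the delay is at most $(1+o(1))\Phi/I$.

\medskip\noindent{\bf Step 3: The dense version.} First fix $\eta$. A pass consists of $N$ calls, one for each location. Averaging over the locations is the same as giving $x_i$ a Bernoulli$(\rho)$ prior. Under this prior, the statistic $\ell$ used by \textsc{Update} is the posterior log-odds, so the posterior mean of $2x_i-1$ is $\tanh(\ell/2)$. The drift of $\ell$ is $(2x_i-1)I$, and its mean overshoot is $O(\theta)$ by \eqref{eq:over}. By Wald's identity, $I$ times the mean length of a call is
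\[
\E[(2x_i-1)(\ell_{\rm end}-\ell_0)]=\E\big[\ell_{\rm end}\tanh\tfrac{\ell_{\rm end}}2\big]-\varphi(1-2\rho)=\varphi(\beta)-\varphi(1-2\rho)+O(\theta).
\]
The entry $p_i$ is within $O(\theta)$ of the posterior probability in mean, and $p_i^2=p_i-(1-\beta^2)/4$. Hence both $\E p_i^2$ and $\E p_ix_i$ equal $g(\beta)+O(\theta)$.

Given $S$, the calls are independent and the $p_i$ are bounded. So $\|p\|^2/r$ and $\ip{p}{x}/r$ tend to one in probability, and $\zeta\to0$. Also $\bar n=N$, $\Delta\ge g(\beta)\sqrt N$, $b=O(N^2)$ and $IB\to0$. The step in progress at $\nu$ takes $O(1/I)$ expected rounds. Lemma \ref{lem:loop} bounds the delay by
\[
\frac{1+o(1)}{1-2\eta}\cdot\frac{N\Psi(\rho_*,y)}{I}.
\]
Letting $\eta\to0$ slowly completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}

The upper bounds are Theorem \ref{thm:upper}. For the lower bounds we follow \cite{Lai}. Let $\E^{(\infty)}\tau\ge\gamma$ and let $m<\gamma$ be a positive integer. Some $\nu$ with $\Prob^{(\infty)}(\tau\ge\nu)>0$ satisfies
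\[
\Prob^{(\infty)}(\tau<\nu+m\mid\tau\ge\nu)\le m/\gamma,
\]
since otherwise $\E^{(\infty)}\tau<m\sum_{k\ge0}(1-m/\gamma)^k=\gamma$. Condition on $\tau\ge\nu$ and regard the first $\nu-1$ rounds as internal randomness. This gives a detector $\tau'=\tau-\nu+1$ with $\Prob^{(\infty)}(\tau'\le m)\le\kappa me^{-L}$ and $\max_S\E^{(1,S)}\tau'\le\mathcal D(\tau)$.

In the sparse regime, fix $\varepsilon$ and take $m=\lceil C\Phi/I\rceil$. Since $\Phi\le NL/K^2$, we have $\kappa m\le1+CL$. Apply Theorem \ref{thm:sparse} at level $L'=L-\log(1+CL)$, and use $(L'/L)\Phi(L)\le\Phi(L')\le\Phi(L)$.

In the dense regime, take $m=\lceil N^2/I\rceil$. Then $\kappa m\le1+N^3$, and Theorem \ref{thm:dense} applies at level $L-\log(1+N^3)$. \qed

\section{Discussion and Future Work}

For an aggregating sensor, the oracle describes the achievable delay only at very low false alarm rates. At higher rates it is optimal to learn just part of the affected set, or none of it.

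Three questions remain open. (a) For bounded $K$ our constants differ by the factor $(K+1)/(K+2)$, and we expect the upper bound to be the correct one. (b) In the dense regime we match the lower bound only for linear measurements and $\theta\to0$. Beams, or a fixed $\theta$, may have a larger constant. (c) The lower bounds continue to hold when $K$ and $\theta$ are unknown, but our detector uses both, and the price of not knowing them is undetermined.

\end{document}
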